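# When Does a Universal Bayesian Measure Learn the Source?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The universal measure of Ryabko and Suzuki weights Krichevsky-Trofimov histograms over nested partitions. We ask for which i.i.d. sources $\mu$ its posterior converges to $\mu$, and answer with no assumption on $\mu$. Let $\Delta_k$ be the Kullback-Leibler divergence between the quantizations of $\mu$ at levels $k$ and $k-1$. For cells of equal reference measure and weights that do not decay too fast, the measure is universal if and only if $\sum_k\Delta_k<\infty$, but it is weakly consistent if and only if $\Delta_k\to0$. It is consistent in total variation if and only if, in addition, $\mu$ has a density. Thus $2^k$ equal cells learn every density, even one of infinite entropy, while $(k+1)!$ equal cells do not. For singular sources whose binary digits have conditional entropy tending to $\rho$ bits, we find all limit points of the predictor, and show that MDL/Bayesian feature selection undervalues the feature by exactly $1-\rho$ bits per example. Finally, consistency at every density fails for Markov sources.**

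## I. Introduction

Suppose that we wish to predict the next value of an i.i.d. sequence, and do not know whether its law $\mu$ has a density, atoms, or neither. Suzuki [16], extending the density estimate of Ryabko [13], proposed to fix a reference measure $\eta$ and nested partitions, to apply a universal code to each quantization of the data, and to weight the results. Writing $\mu_k$ for the $k$-th quantization of $\mu$, his theorem states that the resulting measure $\nu^n$ satisfies

$$\frac1n\log\frac{d\mu^n}{d\nu^n}(X^n)\to0 \tag{1}$$

with probability one if $\mu\ll\eta$ and $D(\mu_k\|\eta)\to D(\mu\|\eta)$. Dębowski [2] proved that, for finite $\eta$ and generating partitions, a finite divergence rate suffices, even for stationary ergodic sources.

However, (1) concerns description length, and the procedure can be run whether or not its hypotheses hold. In this paper, we determine exactly when the procedure recovers the source.

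The usual route to Bayesian consistency is the Kullback-Leibler support condition of Schwartz [14]. Histograms with a random number of cells were treated in this way by Barron, Schervish and Wasserman [1] and by Walker [17]. More recently, Simensen, Christensen and Hjort [15] proved consistency for densities in $L^r$, $r>1$, with a prior depending on $n$. These are sufficient conditions, and they all imply a finite divergence from the uniform distribution. A histogram with suitable deterministic cell widths needs no such condition [3].

On the negative side, Freedman and Diaconis [5] showed that countable mixtures of Dirichlet priors can be inconsistent, and Linero [10] obtained convergence to a wrong mixture under a random concentration parameter. Knuth [8] observed that rounded data drive the marginal likelihood used here toward very fine cells.

Our contribution is a necessary and sufficient condition that applies to every probability measure $\mu$. Universality requires the sequence $D(\mu_k\|\eta)$ to be bounded, whereas consistency requires only that its increments tend to zero. Neither condition is the existence of a density. For example, with dyadic cells on $[0,1)$, the density

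$$f(x)=\frac{1}{x\log^2(e/x)} \tag{2}$$

violates (1) but is learned in total variation. Some singular sources are learned weakly, but the uniform distribution with one arbitrarily small atom added is not. Our proof separates the levels according to whether the number of cells is much smaller than, comparable with, or much larger than $n$. This idea comes from the work of Diaconis and Freedman on binary regression [4].

Section II defines the measure and its posterior. Section III gives the criterion and describes what happens when it fails. Section IV treats feature selection and Markov sources, and Section V concludes. The theorems are proved in the appendices. Logarithms are natural.

## II. Universal Bayesian Measures

### A. Weighting Histograms

Let $\mathcal X$ be a Borel subset of a Polish space, and $\eta$ a probability measure on it. Let $A_0=\{\mathcal X\},A_1,\cdots$ be finite Borel partitions into cells of positive $\eta$-measure, each a proper refinement of the preceding one. Let $s_k(x)$ be the cell of $A_k$ containing $x$. We assume that its diameter tends to zero for each $x$, so that the cells generate the Borel sets.

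Let $c_i[a]$ be the number of $x_1,\cdots,x_i$ in the cell $a$. Given $\alpha_k>0$ and weights $\omega_k>0$ with $\sum_{k\ge0}\omega_k=1$, put $\beta_k(x):=\alpha_k\eta(s_k(x))$ and

$$g_k^n(x^n):=\prod_{i=1}^n\frac{1+c_{i-1}[s_k(x_i)]/\beta_k(x_i)}{1+(i-1)/\alpha_k},\qquad g^n:=\frac{d\nu^n}{d\eta^n}:=\sum_{k=0}^\infty\omega_kg_k^n. \tag{3}$$

Unless stated otherwise, we assume:

- **(A)** $\frac12\le\beta_0(x)\le\beta_1(x)\le\cdots$ for each $x$.
- **(B)** $\log(1/\omega_k)\le W\alpha_k$ for all $k$ and some constant $W$.

At each refinement some cell has at most half the measure of its parent. Hence (A) gives

$$\alpha_{k+1}\ge2\alpha_k,\qquad |A_k|\le2\alpha_k. \tag{4}$$

In particular, polynomial and geometric weights satisfy (B). Each factor in (3) is at most $2n$ and $g_0^n=1$, so $\omega_0\le g^n<\infty$ everywhere.

*Example 1:* If the cells of each $A_k$ have equal measure and $\alpha_k=|A_k|/2$, then $\beta_k=1/2$. In this case $g_k^n$ is the Krichevsky-Trofimov (KT) probability [9] of the quantized data divided by $\prod_i\eta(s_k(x_i))$, exactly as in [16]. By the *dyadic measure* we mean Example 2 of [16]: $\mathcal X=[0,1)$, $\eta$ is the Lebesgue measure $\lambda$, and $A_k$ consists of $2^k$ equal intervals.

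*Example 2:* Known atoms are allowed. Let $\mathcal X=\{-1\}\cup[0,1)$, $\eta=(\delta_{-1}+\lambda)/2$ and $\alpha_k=2^{k-1}$. For $k\ge1$, let $A_k$ consist of $\{-1\}$ and $2^{k-1}$ equal intervals. Then (A) holds.

### B. Posterior and Predictor

The measure $\nu^n$ is the marginal of the following prior. Draw $k$ with probability $\omega_k$, draw $(\theta_a)_{a\in A_k}$ from the Dirichlet distribution with parameters $\alpha_k\eta(a)$, and let $P:=\sum_a\theta_a\eta(\cdot|a)$.

Bayes' formula, with densities taken constant on cells, defines the posterior $\Pi_n$ for every $x^n$. It gives level $k$ the probability $p_n(k):=\omega_kg_k^n/g^n$, and updates the parameters to $\alpha_k\eta(a)+c_n[a]$. The *predictor* is $\hat\nu_n:=\int P\,d\Pi_n$, whose density is $g^{n+1}(x^n,\cdot)/g^n(x^n)$.

Let $X_1,X_2,\cdots$ be i.i.d. with law $\mu$, and let $\|\cdot\|$ be the total variation ($L^1$) norm. We say that, at $\mu$, the measure $\nu$ is

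- *universal* if $\mu\ll\eta$ and (1) holds with probability one;
- *weakly consistent* if, with probability one, $\Pi_n(U)\to1$ for each weak neighborhood $U$ of $\mu$;
- *consistent in total variation* if $\int\|P-\mu\|\,d\Pi_n\to0$ with probability one.

Either kind of consistency implies the corresponding convergence of $\hat\nu_n$ to $\mu$.

### C. Kullback-Leibler Divergence

*Proposition 1 (see [6]):* For probability measures $P,Q$ on $\mathcal X$, the sums $\sum_{a\in A_k}P(a)\log\frac{P(a)}{Q(a)}$ are nondecreasing in $k$ and tend to $D(P\|Q)\in[0,\infty]$.

Let $\mu_k:=\sum_{a\in A_k}\mu(a)\eta(\cdot|a)$ and

$$D_k:=D(\mu_k\|\eta),\qquad\Delta_k:=D(\mu_k\|\mu_{k-1})=D_k-D_{k-1}.$$

By Proposition 1, $\sum_{k\ge1}\Delta_k=D(\mu\|\eta)$. For the dyadic measure,

$$\Delta_k=(1-\rho_k)\log2,$$

where $\rho_k$ is the conditional entropy, in bits, of the $k$-th binary digit of $X_1$ given the earlier digits.

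## III. Consistency for General Sources

### A. The Criterion

*Theorem 1:* Let $\mu$ be any probability measure on $\mathcal X$. At $\mu$, the measure $\nu$ is

1) universal if and only if $\sum_k\Delta_k<\infty$;
2) weakly consistent if and only if $\Delta_k\to0$;
3) consistent in total variation if and only if $\Delta_k\to0$ and $\mu\ll\eta$.

If $\Delta_k\not\to0$, then with probability one $\hat\nu_n$ does not converge weakly to $\mu$.

(The proof is in Appendix A.)

*Remark 1:* The sufficiency in 1) is known [2], [13], [16], and is included for comparison. The necessity shows that the hypothesis $D(\mu_k\|\eta)\to D(\mu\|\eta)$ of [16] must be read as convergence to a finite limit.

*Example 3:* The dyadic measure is weakly consistent exactly when $\rho_k\to1$. If the digits are independent and the $k$-th equals one with probability $\frac12+\frac1{4\sqrt k}$, then $\mu$ is singular by Kakutani's theorem [7], yet it is learned. If $\mu=(1-p)\lambda+p\delta_x$ with $p>0$, then $\Delta_k\to p\log2$, and $\mu$ is not learned.

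### B. Choice of Partitions

*Corollary 1:* The following are equivalent:

1) $\nu$ is consistent in total variation at every $\mu\ll\eta$;
2) $\nu$ is weakly consistent at every $\mu\ll\eta$;
3) $B:=\sup_{k,x}\eta(s_{k-1}(x))/\eta(s_k(x))<\infty$.

*Proof:* Assume 3), and let $\mu\ll\eta$ and $f_k:=d\mu_k/d\eta$. By martingale convergence, $f_k$ has a finite positive limit $\mu$-almost everywhere. Since $f_k\le Bf_{k-1}$, bounded convergence gives $\Delta_k\le\int\log^+(f_k/f_{k-1})\,d\mu\to0$. Thus 1) holds, and 1) implies 2).

If 3) fails, choose cells $a_j\in A_{k_j}$ whose measure is at most $\exp(-4^j)$ times that of their parent. Let $\mu:=\sum_{j\ge1}2^{-j}\eta(\cdot|a_j)$. Then $\mu_{k_j}(a_j)\ge2^{-j}$ and $\mu_{k_j-1}(a_j)\le\exp(-4^j)$. Restricting the divergence to $a_j$ and its complement gives $\Delta_{k_j}\ge2^j-\log2$, so 2) fails. □

*Example 4:* The KT measures with $2^k$ and with $(k+1)!$ equal intervals are universal at exactly the same sources. The first learns every density, including (2). The second is not even weakly consistent at some densities.

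### C. Choice of Weights

The rate in (B) marks the point at which the criterion stops applying.

*Theorem 2:* In place of (B), suppose that $\alpha_{k+1}/\alpha_k$ is bounded, and that $\alpha_k^{-1}\log(1/\omega_k)$ is eventually nondecreasing and tends to infinity. Then $\nu$ is weakly consistent at every $\mu$, and consistent in total variation at every $\mu\ll\eta$.

Thus, for the dyadic measure, $\omega_k\propto\exp(-k2^k)$ learns every source weakly, whereas $\omega_k\propto\exp(-c2^k)$ does not for any constant $c>0$.

### D. Singular Sources

When the criterion fails, the predictor keeps a share of the reference measure. To compute that share, let

$$\phi(u):=\int_0^1\log\Big(1+\frac ut\Big)dt=(1+u)\log(1+u)-u\log u.$$

This function is continuous and increasing, with $\phi(0)=0$. The function

$$\chi(u):=\phi(2u)-\phi(u)=\int_0^1\log\frac{t+2u}{t+u}\,dt$$

increases strictly from $0$ to $\log2$. For $0<\rho<1$, let $u_\rho$ solve $\chi(u_\rho)=(1-\rho)\log2$.

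*Theorem 3:* Take the dyadic measure with $\log(1/\omega_k)=o(2^k)$. Suppose $\mu\perp\lambda$ and $\rho_k\to\rho<1$. The following hold with probability one.

1) If $\rho>0$, the weak limit points of $\hat\nu_n$ are exactly the measures

$$(1-w)\mu+w\lambda,\qquad\frac{u_\rho}{1+u_\rho}\le w\le\frac{2u_\rho}{1+2u_\rho}.$$

2) If $\rho=0$, then $\Pi_n(U)\to1$ for each weak neighborhood $U$ of $\lambda$.

(Theorems 2 and 3 are proved in Appendix B.)

The limit $\rho$ is Rényi's information dimension of $\mu$ [12].

*Example 5:* For i.i.d. digits with entropy half a bit, $u_\rho\approx0.281$. The share of the uniform distribution in the predictor then oscillates forever between about 22% and 36%. Every purely atomic source has $\rho=0$, so its posterior converges to the uniform distribution, wherever the atoms are.

## IV. Feature Selection and Markov Sources

### A. Feature Selection

Let $(X_i,Y_i)$ be i.i.d. in $[0,1)\times\{0,1\}$, and let $g_X^n$ be the dyadic density of $X^n$. Let $g_{XY}^n$ be the density of Example 1 for the uniform reference measure and the partitions $A_k\times\{\{0\},\{1\}\}$, $k\ge1$. Let $g_Y^n$ be $2^n$ times the KT probability of $Y^n$. The MDL/Bayesian criterion of [16, Section V-B] keeps the feature $X$ when

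$$S_n:=\frac1n\log\frac{g_{XY}^n}{g_X^n\,g_Y^n}$$

exceeds a threshold of order $1/n$, determined by the prior on feature sets.

*Theorem 4:* Let $\log(1/\omega_k)=o(2^k)$. Suppose that the law $\mu$ of $X$ has $\rho_k\to\rho$, and that either $\rho=1$ or $\mu\perp\lambda$. Then, with probability one,

$$S_n\to I(X;Y)-(1-\rho)\log2.$$

(The proof is in Appendix B.)

By the proof of Corollary 1, the case $\rho=1$ includes every density. So $S_n$ estimates the mutual information correctly even when neither $g_X^n$ nor $g_{XY}^n$ is universal.

For the singular features of Theorem 4, which lie outside the hypotheses of [16], the decision depends on the dimension. The feature is eventually kept if its information in bits plus its dimension exceeds one, and is eventually discarded if the sum is less than one. For example, an atomic feature that determines an unbalanced label exactly is discarded.

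### B. Markov Sources

Corollary 1 does not extend to the Markov measures used for order identification in [16, Section V-A]. For dyadic cells, put $m=2^k$ and $a_i=s_k(x_i)$, and let $c_i[a,b]$ count the transitions from $a$ to $b$ in $x^i$. The measure of order one is the mixture, with weights satisfying (B), of

$$g_k^n[1](x^n):=\prod_{i=2}^n\frac{m\,(c_{i-1}[a_{i-1},a_i]+\frac12)}{\sum_bc_{i-1}[a_{i-1},b]+\frac m2}. \tag{5}$$

Let $\hat\nu_n[1]$ be its predictor.

*Theorem 5:* There is a stationary, uniformly ergodic Markov chain with values in $[0,1/2)$ and with a transition density such that, with probability one,

$$\liminf_{n\to\infty}\|\hat\nu_n[1]-\lambda\|=0.$$

(The proof is in Appendix C.)

## V. Concluding Remarks

We characterized the i.i.d. sources that the weighted histogram measure learns, and obtained from the characterization:

- the partitions for which every density is learned;
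- the decay of the weights beyond which every source is learned;
- the exact errors in prediction and feature selection for singular sources with convergent digit entropies.

Our assumptions do not cover infinite reference measures, or the KT measure on cells of unequal measure, as in Example 3 of [16]. For Markov sources we have only the counterexample of Theorem 5, and an exact criterion remains open.

## Appendix A: Proof of Theorem 1

Let

$$G_k(n):=\frac1nE\log g_k^n(X^n),\qquad w_{k,n}:=\frac{\alpha_k}{n+\alpha_k},\qquad w_n:=\sum_kp_n(k)w_{k,n}.$$

Lemmas 1–4 use (A) but not (B).

*Lemma 1:* For $k\ge l$ and every $x^n$,

$$g_k^n\le g_l^n\min\{e^{n^2/(2\alpha_l)},\,(\alpha_k/\alpha_l)^n\}. \tag{6}$$

In particular, $G_k(n)\le G_l(n)+n/(2\alpha_l)$. Moreover,

$$\frac1n\sum_{i=0}^{n-1}D\big(\mu_k\,\|\,(1-w_{k,i})\mu_k+w_{k,i}\eta\big)\le D_k-G_k(n)\le\phi(\alpha_k/n), \tag{7}$$

and the left side is at least $\frac12w_{k,n}^2\|\mu_k-\eta\|^2$.

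*Proof:* Under refinement the counts do not increase and $\beta_k$ does not decrease. So each numerator in (3) is nonincreasing in $k$. The ratio of the $i$-th denominators at levels $l$ and $k$ is at most $\min\{e^{(i-1)/\alpha_l},\alpha_k/\alpha_l\}$. This proves (6).

By Jensen's inequality, the expected logarithm of the $(i+1)$-th factor in (3) is at most

$$\sum_{a\in A_k}\mu(a)\log\frac{\alpha_k\eta(a)+i\mu(a)}{(\alpha_k+i)\eta(a)}.$$

This is the first inequality in (7). Pinsker's inequality and $w_{k,i}\ge w_{k,n}$ give the final assertion.

For the second inequality in (7), concavity and monotonicity of the logarithm give

$$\sum_{j=0}^{c-1}\log(j+\tfrac12)\ge\int_0^c\log t\,dt=c\log c-c,$$

$$\sum_{j=0}^{n-1}\log(j+\alpha_k)\le\int_0^n\log(t+\alpha_k)\,dt=n\log n-n+n\phi(\alpha_k/n).$$

Grouping (3) by cells and using $\alpha_k\eta(a)\ge\frac12$, we obtain

$$\frac1n\log g_k^n\ge\sum_{a\in A_k}\frac{c_n[a]}n\log\frac{c_n[a]}{n\eta(a)}-\phi(\alpha_k/n).$$

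By convexity, the sum has expectation at least $D_k$. □

*Proposition 2 (McDiarmid, 1989 [11]):* If a function $Z$ of $n$ independent variables changes by at most $b$ when one variable is changed, then $\Pr(|Z-EZ|>t)\le2\exp(-2t^2/(nb^2))$.

*Lemma 2:* With probability one, $\sup_k|\frac1n\log g_k^n-G_k(n)|\to0$. Consequently, uniformly over levels $l$ and sets $S$ of levels,

$$\frac1n\log p_n(S)\le\sup_{k\in S}G_k(n)-G_l(n)+\frac1n\log\frac1{\omega_l}+o(1). \tag{8}$$

*Proof:* The denominators in (3) are not random, so it suffices to consider

$$Z_k:=\frac1n\sum_{a\in A_k}\sum_{j=0}^{c_n[a]-1}\log\Big(1+\frac j{\alpha_k\eta(a)}\Big)\in[0,\log2n].$$

This is nonincreasing in $k$. Let $Z_\infty$ be its limit. Changing one observation removes one summand and adds another, both in $[0,\log2n]$. Hence Proposition 2 applies to each $Z_k$, $k\le\infty$, with $b=(\log2n)/n$.

The value of $\lfloor EZ_k/b\rfloor$ divides the levels into at most $n+1$ intervals. Apply Proposition 2 with $t=n^{-1/4}$ at their endpoints, including $\infty$. By monotonicity, $\sup_k|Z_k-EZ_k|\le n^{-1/4}+b$ outside an event of probability at most $4(n+1)\exp(-2\sqrt n/\log^22n)$. The Borel-Cantelli lemma gives the first claim. Then (8) follows from $p_n(S)\le\sup_{k\in S}g_k^n/(\omega_lg_l^n)$. □

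We write $P\psi:=\int\psi\,dP$.

*Lemma 3:* With probability one, $p_n(k)\to0$ for each $k$ with $\mu_k\ne\mu$. For each bounded continuous $\psi$, with probability one,

$$\int\big|P\psi-(1-w_{k,n})\mu\psi-w_{k,n}\eta\psi\big|\,d\Pi_n(k,P)\to0. \tag{9}$$

In particular,

$$\hat\nu_n\psi=(1-w_n)\mu\psi+w_n\eta\psi+o(1). \tag{10}$$

*Proof:* If $\mu_k\ne\mu$, the two measures differ on some cell, so $D_l>D_k$ for some $l>k$. The first claim follows from (7) and (8).

Let $\psi_k(x)$ be the $\eta$-average of $\psi$ over $s_k(x)$. Then $\psi_k\to\psi$ boundedly and pointwise, and $\mu\psi_k=\mu_k\psi$. Let $\hat\mu_n$ be the empirical measure. Given $k$, the posterior mean of $P\psi$ is $(1-w_{k,n})\hat\mu_n\psi_k+w_{k,n}\eta\psi$, and its variance is at most $\|\psi\|_\infty^2/n$.

Put $e_K:=\sup_{k\ge K}|\psi_k-\psi|$. For $k\ge K$,

$$|\hat\mu_n\psi_k-\mu\psi_k|\le|\hat\mu_n\psi-\mu\psi|+\hat\mu_ne_K+\mu e_K.$$

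Since $\mu e_K\to0$, the strong law gives $\sup_k|\hat\mu_n\psi_k-\mu\psi_k|\to0$ with probability one. Finally, $\sum_kp_n(k)|\mu_k\psi-\mu\psi|\to0$, by the first claim and $\mu_k\psi\to\mu\psi$. □

*Lemma 4:* Suppose that, for each $u>0$, with probability one,

$$p_n(\{k:\alpha_k>un\})\to0. \tag{11}$$

Then $\nu$ is weakly consistent at $\mu$. If $\mu\ll\eta$, it is consistent in total variation.

*Proof:* By (11), $w_n\to0$. Applying (9) to a countable family of functions that generates the weak topology gives the first claim.

Given a level with $\alpha_k\le un$, each $\theta_a$ has posterior variance at most $1/n$ times its posterior mean. By the Cauchy-Schwarz inequality and (4), the posterior mean of $\|P-\mu\|$ at this level is at most

$$\sqrt{2u}+2w_{k,n}+\sum_{a\in A_k}|\hat\mu_n(a)-\mu(a)|+\|\mu_k-\mu\|.$$

The second term is at most $2u$. The third is largest at the last such level, where its expectation is at most $\sqrt{2u}$. By Proposition 2 with $b=2/n$, it is at most $\sqrt{2u}+o(1)$ with probability one. If $\mu\ll\eta$, the fourth tends to zero as $k\to\infty$ by martingale convergence, so its $p_n$-average tends to zero by Lemma 3. The remaining levels contribute $o(1)$ by (11). Now let $u\to0$. □

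*Proof of Theorem 1, necessity in 2):* Suppose $\Delta_l\ge\epsilon>0$ for infinitely many $l$, so that $\mu\ne\eta$. Choose $u>0$ with $\phi(u)+Wu\le\epsilon/2$. For each such $l$, put $n=\lceil\alpha_l/u\rceil$. By (7) and (B),

$$\max_{k<l}G_k(n)\le D_l-\epsilon,\qquad G_l(n)-\frac1n\log\frac1{\omega_l}\ge D_l-\frac\epsilon2.$$

By (8), $p_n(\{k<l\})\to0$ along these $n$. Hence $\limsup w_n\ge u/(1+u)$ with probability one. Taking $\psi$ with $\mu\psi\ne\eta\psi$ in (10), we see that $\hat\nu_n$ does not converge weakly to $\mu$.

*Sufficiency in 2):* Suppose $\Delta_k\to0$. We verify (11).

First let $\mu\ne\eta$, and fix $u>0$. The sequence $\|\mu_k-\eta\|$ is nondecreasing and eventually positive. By Lemma 1, there is $\gamma>0$ such that, for large $n$,

$$G_k(n)\le D_k-4\gamma\quad\text{whenever }\alpha_k>un. \tag{12}$$

Choose $0<v<\min\{u,1/u,\gamma\}$ with $\phi(v)+Wv\le\gamma$. Let $l$ be the last level with $\alpha_l\le vn$, and $L$ the first with $\alpha_L\ge n/v$. Then $l\to\infty$, and (4) gives $L-l\le2+2\log_2(1/v)$. Since $\Delta_k\to0$, we have $D_L\le D_l+\gamma$ for large $n$.

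By (12), $G_k(n)\le D_l-3\gamma$ for all $k\le L$ with $\alpha_k>un$, and this includes $k=L$. For $k>L$, Lemma 1 gives

$$G_k(n)\le G_L(n)+v/2\le D_l-2\gamma.$$

On the other hand, $G_l(n)-\frac1n\log(1/\omega_l)\ge D_l-\gamma$. Thus (8) bounds the probability in (11) by $e^{-\gamma n+o(n)}$.

Next let $\mu=\eta$. Then $M_n^K:=\sum_{k\ge K}\omega_kg_k^n$ is a nonnegative martingale with mean $\sum_{k\ge K}\omega_k$. By the maximal inequality and monotonicity in $K$, $\sup_nM_n^K\to0$ with probability one as $K\to\infty$. Since $p_n(\{k\ge K\})\le M_n^K/\omega_0$, (11) follows.

*Part 3):* Sufficiency follows from (11) and Lemma 4. The condition $\Delta_k\to0$ is necessary by 2). The condition $\mu\ll\eta$ is necessary because $\|P-\mu\|$ is at least the mass of the singular part of $\mu$ for every $P\ll\eta$.

*Part 1):* If $\mu\not\ll\eta$, both statements are false. So let $f:=d\mu/d\eta$ and $r_n:=\sum_{i\le n}\log f(X_i)-\log g^n$. Since $Ee^{-r_n}\le1$, Markov's inequality and the Borel-Cantelli lemma give $r_n\ge-2\log n$ eventually.

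If $D(\mu\|\eta)<\infty$, the strong law and Lemmas 1 and 2 give $\limsup r_n/n\le D(\mu\|\eta)-D_k$ for each $k$. This proves (1).

If $D(\mu\|\eta)=\infty$, then $E\log^+f(X_1)=\infty$. By the second Borel-Cantelli lemma, $\limsup\frac1n\log f(X_n)=\infty$. Since $g^n\le2n\,g^{n-1}$, we have $r_n\ge r_{n-1}+\log f(X_n)-\log2n$. Therefore $\limsup r_n/n=\infty$. □

## Appendix B: Proofs of Theorems 2–4

*Proof of Theorem 2:* Let $\alpha_k/\alpha_{k-1}\le C$ and $W_k:=\alpha_k^{-1}\log(1/\omega_k)$. By (4), $\log(\omega_{k-1}/\omega_k)\ge W_k\alpha_k/2$ for large $k$. For large $n$ and all $k$ with $\alpha_k>un$, (6) gives

$$p_n(k)\le C^ne^{-W_kun/2}\,p_n(k-1)\le e^{-n}p_n(k-1).$$

Summing over these $k$ proves (11), and Lemma 4 applies. □

Let $T_k(n):=D_k-\phi(\alpha_k/n)$. By (7), $G_k(n)\ge T_k(n)$.

*Lemma 5:* If $\mu\perp\eta$, then for each $C>0$, $G_k(n)-T_k(n)\to0$ uniformly over the levels with $\alpha_k\le Cn$.

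*Proof:* It suffices to consider subsequences with $k=k(n)$ and $\alpha_k/n\to u\in[0,C]$. If $u=0$, use (7).

If $u>0$, then $k\to\infty$. Write the left side of (7) as an integral over $t\in(0,1)$, with $i=\lfloor nt\rfloor$. For fixed $t$, $w_{k,i}\to w:=u/(t+u)$. Restrict the divergence to a fixed partition $A_j$, let $n\to\infty$, and then let $j\to\infty$. By Proposition 1 and singularity, the lower limit of the integrand is at least

$$D(\mu\,\|\,(1-w)\mu+w\eta)=-\log(1-w)=\log(1+u/t).$$

Fatou's lemma gives $\liminf(D_k-G_k(n))\ge\phi(u)$, which matches the upper bound in (7). □

*Proof of Theorem 3:* We have

$$T_{k+1}(n)-T_k(n)=\Delta_{k+1}-\chi(\alpha_k/n). \tag{13}$$

Put $u_0:=\infty$. Fix $u>0$, and let $l$ be the first level with $\alpha_l>un$. For large $n$ we have $\alpha_l\le2un$, and thus $\log(1/\omega_l)=o(n)$.

Suppose $u<u_\rho$. There are $\gamma>0$ and $k_0$ such that (13) is at least $\gamma$ for $k_0\le k<l$. Also, $T_k(n)\le D_{k_0}$ for $k<k_0$, while $T_l(n)\ge D_l-\phi(2u)\to\infty$. Hence $\max_{k<l}T_k(n)\le T_l(n)-\gamma$ for large $n$. Lemma 5 and (8) give

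$$p_n(\{k:\alpha_k\le un\})\to0.$$

If $\rho=0$, this holds for every $u$. Then $w_n\to1$, and (9) proves 2).

Suppose $u>u_\rho$. There is $\gamma>0$ such that, for large $n$, (13) is at most $-2\gamma$ for all $k\ge l$. Let $L$ be the first level above $l$ with $\alpha_L\ge n/\gamma$, so that $\alpha_L=O(n)$. Lemma 5 gives $G_k(n)\le G_l(n)-2\gamma+o(1)$ for $l<k\le L$. Lemma 1 gives $G_k(n)\le G_L(n)+\gamma/2$ for $k>L$. By (8),

$$p_n(\{k:\alpha_k>2un\})\to0.$$

Thus the posterior of $\alpha_k/n$ concentrates on each neighborhood of $[u_\rho,2u_\rho]$, and all limit points of $w_n$ lie in the stated interval.

Conversely, let $u_\rho<u<2u_\rho$. Along $n=\lceil\alpha_j/u\rceil$, level $j$ is eventually the only one for which $\alpha_k/n$ lies in a sufficiently small such neighborhood. So $w_n\to u/(1+u)$ along this sequence. The set of limit points is closed, and (10) proves 1). □

*Proof of Theorem 4:* Primes refer to the pair $(X,Y)$. For $k\ge1$,

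$$\alpha'_k=\alpha_{k+1},\qquad D'_k=D_k+\log2-H(Y|s_k(X)),$$

and $H(Y|s_k(X))\to H(Y|X)$. So either both sources are singular, or both have increments tending to zero.

Fix $C\ge1$. We claim that, for either source, with probability one,

$$-o(1)\le\frac1n\log g^n-\max_{k:\,\alpha_k\le Cn}T_k(n)\le\frac1C+o(1). \tag{14}$$

Let $L$ be the last level in the maximum, so that $\alpha_L>Cn/2$ for large $n$. The first inequality follows from Lemma 2, from $G_k(n)\ge T_k(n)$, and from $\max_{k\le L}\log(1/\omega_k)=o(n)$.

For the second, Lemmas 1 and 2 give $\frac1n\log g^n\le\max_{k\le L}G_k(n)+1/C+o(1)$. In the singular case, apply Lemma 5. If the increments tend to zero, use $G_k(n)\le D_L$ for $k\le L$, together with

$$T_{L-j}(n)\ge D_L-\phi(2^{-j}C)-o(1)$$

for each fixed $j$, and let $j\to\infty$. This proves (14).

Now $T'_k(n)-T_{k+1}(n)$ does not depend on $n$, and as $k\to\infty$ it tends to

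$$\kappa:=\log2-H(Y|X)-(1-\rho)\log2.$$

Deleting finitely many initial levels changes either maximum in (14) by $o(1)$, because $T_k(n)\to D_k$ for fixed $k$ and $D_k$ is nondecreasing. Hence the two maxima differ by $\kappa+o(1)$. Letting $C\to\infty$ gives $\frac1n\log(g_{XY}^n/g_X^n)\to\kappa$. Finally, $\frac1n\log g_Y^n\to\log2-H(Y)$ by universality of the KT probability. □

## Appendix C: Proof of Theorem 5

Let $\{V_i\}$ be the stationary chain on $\{1,2,\cdots\}$ that keeps its state with probability $3/4$, and otherwise draws state $j$ with probability $2^{-j}$. For increasing integers $L_j\ge j+1$, let

$$I_j:=[2^{-j-1},\,2^{-j-1}+2^{-L_j}).$$

These are disjoint dyadic intervals in $[0,1/2)$. Given $\{V_i\}$, let the $X_i$ be independent and uniform on $I_{V_i}$. Since $X_i$ determines $V_i$, the sequence $\{X_i\}$ is a stationary Markov chain with a transition density. It is uniformly ergodic, because it restarts from its stationary law with probability $1/4$ at each step.

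Put $L_1=2$. Let $j\ge2$, and suppose that $L_1,\cdots,L_{j-1}$ have been chosen. Write $\Lambda:=2^{L_{j-1}}$ and $q:=\Pr(V_1\ge j)=2^{1-j}$. Take $L_j=L$ and $n=2^L$, and let $L\to\infty$. The following three estimates are uniform in the later choices $L_{j+1},L_{j+2},\cdots$.

*Level $L$.* Fix $N$ with $\Pr(j\le V_1=V_2\le N)>3q/4$, which is possible because $\Pr(V_1=V_2\ge j)>3q/4$. Let $C_r$ count the transitions $r\to r$ in $V^n$. At level $L$, a factor of (5) with transition count $c$ is at least $(2c+1)/3$. Each $I_r$ with $r\ge j$ lies in a single cell. Therefore

$$g_L^n[1]\ge3^{-n}\prod_{r=j}^NC_r!.$$

By the ergodic theorem, Stirling's formula and (B), with probability tending to one,

$$\log(\omega_Lg_L^n[1])\ge\tfrac34\,qn\log n.$$

*Levels with $2^k\le n^{2/3}$.* The $i$-th factor of (5) is at most $n^{2/3}$, and it is a probability density in $x_i$. If $V_i<j$, its conditional mean given $V^n$ and $X^{i-1}$ is therefore at most $\Lambda$. Let $M$ be the number of $i\le n$ with $V_i\ge j$. Then

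$$E\Big[\sum_{2^k\le n^{2/3}}\omega_kg_k^n[1]\ \Big|\ V^n\Big]\le\Lambda^nn^{2M/3}.$$

Since $M/n\to q$, Markov's inequality bounds the sum by $\exp(0.7\,qn\log n)$ with probability tending to one. By comparison with level $L$, the posterior mass of these levels tends to zero in probability.

*Levels with $2^k>n^{2/3}$.* At the first such level, for each $i<n$,

$$\Pr(V_n<j,\ s_k(X_n)=s_k(X_i))\le\Lambda n^{-2/3}.$$

So, with probability at least $1-q-o(1)$, the cell of $X_n$ has had at most $\sqrt n$ earlier visits. The same then holds at every finer level. On this event, the predictor of each of these levels is a mixture that gives $\lambda$ a weight of at least $1-2n^{-1/6}$.

Combining the three estimates, we can choose $L_j$ so large that, for $n=2^{L_j}$ and any later choices,

$$\Pr(\|\hat\nu_n[1]-\lambda\|>1/j)\le2q=2^{2-j}.$$

The Borel-Cantelli lemma completes the proof. □
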